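\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\F}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cC}{{\cal C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\RD}{{\overrightarrow R}_{0,n}}
\newcommand{\pf}{\noindent Proof. }

\title{\LARGE \bf Causal Rate Distortion Function on Abstract Alphabets:\\
A Short Derivation of the Corrected Optimal Reconstruction Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal rate distortion function is considered over a finite horizon, for Polish alphabets and a distortion function in $L_1(\mu,BC)$. The optimal reconstruction kernel announced by Charalambous, Stavrou and Kourtellaris in 2011 is shown to be incorrect in general, already for a binary Markov source with Hamming distortion. A short proof is given of the corrected theorem, whose kernel contains a backward recursion that the same authors stated later. One telescoping sum yields the form of every minimizer and the optimal value, at each distortion level that has a Lagrange multiplier. No derivative is taken and no stagewise optimization is performed. Existence is proved without a closedness hypothesis, for compact reconstruction alphabets and also for finitely additive kernels, read as measures on the Stone--\v{C}ech compactification.
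\end{abstract}

\section{INTRODUCTION}

The subject of this paper is the optimal test channel of lossy compression when the reconstruction may not anticipate the source. A source $X^n=(X_0,\ldots,X_n)$ with law $\mu$ is reconstructed as $Y^n$ through a causal product of kernels
\begin{equation}
{\overrightarrow q}(dy^n;x^n)=\otimes_{i=0}^n q_i(dy_i;y^{i-1},x^i). \label{product}
\end{equation}
For such a channel, directed and mutual information agree. With $N=n+1$ and distortion $d=\sum_{i=0}^n\rho_i(x^i,y^i)$, the causal rate distortion function, which goes back to Gorbunov and Pinsker \cite{gp}, is
\begin{equation}
\RD(D)=\frac1N\inf_{{\overrightarrow q}:\,Ed\le ND} I(X^n;Y^n). \label{rdf}
\end{equation}

The main theorem of Charalambous, Stavrou and Kourtellaris \cite[Theorem 4.2]{csk} concerns a Lagrange multiplier $s\le0$ for (\ref{rdf}). It asserts that the Lagrangian has a minimizer, that its factors are
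\begin{equation}
q_i^*(dy_i;y^{i-1},x^i)=\frac{e^{s\rho_i}\,\nu_i^*(dy_i;y^{i-1})}{\int e^{s\rho_i}\,d\nu_i^*}, \label{oldq}
\end{equation}
where $\nu_i^*$ is the optimal law of $Y_i$ given $Y^{i-1}$, and that
\begin{equation}
\RD(D)=sD-\frac1N\sum_{i=0}^nE^*\log\int e^{s\rho_i}\,d\nu_i^*. \label{oldR}
\end{equation}
It also asserts that if $\RD(D)>0$, then $s<0$ and the constraint is met with equality.

\emph{As printed, that theorem is false.} The problem depends only on $d$, whereas (\ref{oldq}) depends on how $d$ is split into terms. Section~\ref{prop} gives two binary counterexamples. What is proved here is the theorem with (\ref{oldq}) and (\ref{oldR}) corrected as follows. Starting from $V_n=sd$, remove the variables $y_n,x_n,\ldots,y_0,x_0$ in turn by
\begin{equation}
\begin{split}
W_i&=\log\int e^{V_i}\,\nu_i^*(dy_i;y^{i-1}),\\
V_{i-1}&=\int W_i\,\mu_i(dx_i;x^{i-1}),
\end{split} \label{introrec}
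\end{equation}
where $\mu_i$ is the law of $X_i$ given $X^{i-1}$. Then
\begin{equation}
q_i^*=e^{V_i-W_i}\nu_i^*,\qquad \RD(D)=sD-V_{-1}/N. \label{newq}
\end{equation}
The other assertions stand. Moreover, (\ref{oldq}) and (\ref{oldR}) hold verbatim for a suitable splitting of the same $d$ into signed terms (Proposition~\ref{split}).

The hypotheses on the alphabets and on $d$ are those of \cite{csk}. Its assumption that the causal kernels form a closed set is not needed. Like \cite{csk}, we obtain existence on non-compact alphabets by admitting finitely additive kernels. Since \cite{csk} does not construct products of such kernels, we give them a precise meaning in Section~\ref{form}, with causality expressed as conditional independence. The source law is always countably additive.

The corrected formula is not new. An equivalent recursion was stated by the same authors in \cite{sck}, on the basis of Gateaux derivatives and further multipliers, with the derivation omitted. In \cite[Theorem 4.1]{sccl} it is attributed to dynamic programming, with existence and Gateaux differentiability assumed. The lack of a complete proof is noted in \cite[Remark 1]{hcs}. For finite alphabets, such recursions are proved by Steiner, Stewart and Mat\v{e}jka \cite{ssm} and by Tanaka, Sandberg and Skoglund \cite{tss}, who treat the output law as a free variable and solve a control problem.

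Our proof borrows two ideas. Freezing the output law is the device of Blahut \cite{blahut} and Csisz\'ar \cite{csiszar}. Computing the entropy projection of a fixed reference measure onto the causal couplings by a backward recursion is done, through the chain rule for relative entropy, by Eckstein and Pammer \cite[Lemma 6.2]{ep}. Theirs is the closest argument to ours.

The simplification is that neither the information nor the distortion is decomposed into stages. The log-density $\sum_i(V_i-W_i)$ of (\ref{newq}) telescopes in expectation under causal laws. This assigns to each causal law $P$ of finite information a law $Q$ of the form (\ref{newq}), whose Lagrangian is lower by exactly
\[
\KL(P\|Q)+\KL(\nu_Q\|\nu_P),
\]
where $\nu_P,\nu_Q$ are the output laws. A minimizer must therefore equal its own $Q$. This identity replaces the derivatives, the multipliers for normalization and the nested minimizations. It uses only conditional expectations, so it covers finitely additive kernels with no further work.

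\section{PROBLEM FORMULATION}\label{form}

The alphabets $\X_i,\Y_i$, $0\le i\le n$, are Polish spaces, with products $\X_{0,i}$ and $\Y_{0,i}$. The source law $\mu$ is a Borel probability on $\X_{0,n}$, with conditional laws $\mu_i(dx_i;x^{i-1})$. Logarithms are natural, and $BC$ denotes the bounded continuous functions with the supremum norm. The following hypothesis of \cite{csk} is in force everywhere except in Proposition~\ref{unbounded}.

\begin{assumption}\label{ass}
The function $d$ is non-negative and belongs to the Bochner space $L_1(\mu,BC(\Y_{0,n}))$. In particular, $m(x^n)=\sup_{y^n}d(x^n,y^n)$ is $\mu$-integrable.
\end{assumption}

\subsection{Causal Laws}

The reconstruction takes values in a space $K$. Two settings are treated together.

(CA) \emph{Countably additive kernels.} Here $K=\Y_{0,n}$.

(FA) \emph{Finitely additive kernels.} Here $K$ is the Stone--\v{C}ech compactification of $\Y_{0,n}$, so that $C(K)=BC(\Y_{0,n})$. The regular finitely additive probabilities used in \cite{csk} are the positive normalized functionals on this space \cite[IV.6]{ds}. By the Riesz theorem they are the ordinary Baire probabilities on $K$. Being an almost everywhere limit of simple functions, $d$ has a jointly measurable extension to $\X_{0,n}\times K$, up to a $\mu$-null set.

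The two settings coincide when the $\Y_i$ are compact. In both, let ${\cal B}_i$ be the $\sigma$-algebra on $K$ generated by $BC(\Y_{0,i})$, and put
\[
\cG_i=\sigma(X^i)\otimes{\cal B}_{i-1},\qquad \F_i=\sigma(X^i)\otimes{\cal B}_i,
\]
with ${\cal B}_{-1}$ and $\F_{-1}$ trivial. Thus $\F_{i-1}\subset\cG_i\subset\F_i$. The first inclusion reveals $x_i$ and the second reveals $y_i$. For $\cG_i$-measurable $F$, define the $\F_{i-1}$-measurable function
\[
M_iF=\int F\,\mu_i(dx_i;x^{i-1}).
\]

\begin{definition}
A probability $P$ on $\F_n$ is \emph{causal} if
\begin{equation}
E_PF=E_PM_iF \label{causal}
\end{equation}
for $0\le i\le n$ and all bounded $\cG_i$-measurable $F$. The set of causal laws is denoted by $\cC$, and the marginal of $P$ on $K$ by $\nu_P$.
\end{definition}

By monotone convergence, (\ref{causal}) extends to $F$ of one sign. Every causal law has first marginal $\mu$. Every product $\pi=\mu\times\nu$ is causal, with $M_iF=E_\pi[F|\F_{i-1}]$.

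Condition (\ref{causal}) says that $X_i$ has law $\mu_i$ given $(X^{i-1},Y^{i-1})$. In (CA), disintegrating in the order $X_0,Y_0,X_1,\ldots$ shows that the causal laws are exactly the laws $\mu\otimes{\overrightarrow q}$ with ${\overrightarrow q}$ as in (\ref{product}). In (FA) we take (\ref{causal}), which is one of the descriptions of causality listed in \cite{csk}, as the definition. On non-compact alphabets (FA) is a relaxation of (CA), and we do not claim that their values agree.

\subsection{Causal Rate Distortion Function}

Let $\KL$ denote relative entropy. For $P\in\cC$ and $s\le0$ put
\[
\I(P)=\KL(P\|\mu\times\nu_P),\qquad J_s(P)=\I(P)-sE_Pd.
\]
A law with $\I(P)<\infty$ has a density with respect to $\mu\times\nu_P$, so it comes from a kernel in either setting.

\begin{definition}
The causal rate distortion function is
\begin{equation}
\RD(D)=\frac1N\inf\{\I(P):P\in\cC,\ E_Pd\le ND\}, \label{R}
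\end{equation}
and $D_{\min}=\inf\{D:\RD(D)<\infty\}$. A number $s\le0$ is a \emph{Lagrange multiplier at $D$} if
\begin{equation}
N\RD(D)=sND+\inf_{P\in\cC}J_s(P). \label{mult}
\end{equation}
\end{definition}

Equation (\ref{mult}) is equation (21) of \cite{csk}, which its theorem presupposes. The infimum in it is finite, because $J_s\ge0$ and $J_s$ is finite at product laws.

Three standard facts are used \cite{pw}. They hold on any measurable space.

(E1) $\KL(P\|S)$ is jointly convex and non-negative, and it vanishes only if $P=S$.

(E2) If $P$ has first marginal $\mu$, then for every probability $\nu$,
\[
\KL(P\|\mu\times\nu)=\I(P)+\KL(\nu_P\|\nu).
\]

(E3) (Donsker--Varadhan) With $\phi$ ranging over the bounded measurable functions,
\[
\KL(P\|S)=\sup_\phi\{E_P\phi-\log E_Se^\phi\}.
\]

\section{EXISTENCE OF AN OPTIMAL CAUSAL RECONSTRUCTION KERNEL}

Once the source is fixed, (\ref{causal}) is a family of linear equations in $P$, and closedness comes for free. This view of causality is taken from causal transport \cite{lassalle,bblz}. The approximation step below is the usual one for stable convergence \cite{jm}.

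\begin{lemma}\label{compact}
In (FA), the set $\cC$ is compact in a topology for which $P\mapsto E_Pd$ is continuous and $\I$ is lower semicontinuous.
\end{lemma}

\pf Embed $\X_{0,n}$ as a Borel subset of the Hilbert cube $H$. By Stone--Weierstrass, the Baire $\sigma$-algebra of $H\times K$ is the product of those of its factors. Hence, by the theorems of Riesz and Alaoglu, the laws with first marginal $\mu$ form a weak$^*$-compact set ${\cal P}\subset C(H\times K)^*$.

For $\phi\in L_1(\mu,C(K))$ we have $|E_P\phi|\le\|\phi\|$ on ${\cal P}$. Also $C(H\times K)$ is dense in $L_1(\mu,C(K))$, since simple functions are dense and $C(H)$ is dense in $L_1(\mu)$. So $P\mapsto E_P\phi$ is continuous on ${\cal P}$, as a uniform limit of continuous maps.

This applies to $\phi=d$. It also applies to $\phi=(f-M_if)h$, with $f(x^i)$ bounded Borel and $h\in BC(\Y_{0,i-1})$ (constant if $i=0$). By the monotone class theorem, (\ref{causal}) holds exactly when all these products have mean zero. Thus $\cC$ is closed in ${\cal P}$.

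Finally, continuous $\phi$ suffice in (E3) on $H\times K$, because a bounded Baire function is an $L_1(P+S)$-limit of continuous functions with the same bound. For continuous $\phi$,
\[
E_{\mu\times\nu_P}e^\phi=E_P\psi,\qquad \psi=\int e^{\phi(x,\cdot)}\mu(dx)\in C(K).
\]
Hence $\I$ is a supremum of continuous functions of $P$. $\bullet$

\begin{theorem}\label{exist}
In (FA), and hence in (CA) when the $\Y_i$ are compact, $J_s$ has a minimizer on $\cC$ for every $s\le0$, and the infimum in (\ref{R}) is attained whenever its constraint set is non-empty.
\end{theorem}

\pf By Lemma~\ref{compact}, each problem minimizes a lower semicontinuous function over a non-empty compact set. $\bullet$

Existence can fail in (CA) without compactness. Take $n=0$, $\Y_0=\{1,2,\ldots\}$, $d=1/y_0$ and $s<0$. Replacing $Y_0$ by $Y_0+1$ strictly lowers any finite value of $J_s$.

\section{NECESSARY CONDITIONS OF OPTIMALITY}

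This section applies to both settings. Fix $s\le0$ and a probability $\nu$ on $K$, and let $\pi=\mu\times\nu$. Put $V_n=sd$ and, for $i=n,\ldots,0$,
\begin{equation}
W_i=\log E_\pi[e^{V_i}|\cG_i],\qquad V_{i-1}=M_iW_i. \label{rec}
\end{equation}
Then $V_i$ is $\F_i$-measurable, and $V_{-1}$ is a constant. In (CA) the conditional expectation is the integral against $\nu_i(dy_i;y^{i-1})$, as in (\ref{introrec}). We take non-positive versions throughout. Backward induction gives
\begin{equation}
sE_\mu[m|X^i]\le V_i,\,W_i\le0\qquad\pi\mbox{-a.s.} \label{bound}
\end{equation}
Define $L_{-1}=1$ and
\begin{equation}
u_i=e^{V_i-W_i},\quad L_i=u_0\cdots u_i,\quad dQ^\nu=L_n\,d\pi. \label{Q}
\end{equation}

\begin{lemma}\label{key}
Let $P\in\cC$ have $J_s(P)<\infty$, and take $\nu=\nu_P$. Then $Q=Q^\nu$ is a causal law, and
\begin{equation}
J_s(P)-\KL(P\|Q)=-V_{-1}=J_s(Q)+\KL(\nu_Q\|\nu). \label{identity}
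\end{equation}
\end{lemma}

\pf Since $u_i$ is $\F_i$-measurable and $E_\pi[u_i|\cG_i]=1$, successive conditioning gives $E_\pi[L_n|\cG_i]=L_{i-1}$. So $Q$ is a probability. It is causal because $L_{i-1}$ does not involve $x_i$: for bounded $\cG_i$-measurable $F$,
\[
E_QF=E_\pi[L_{i-1}F]=E_\pi[L_{i-1}M_iF]=E_QM_iF.
\]

Let $S$ be either $P$ or $Q$. Then $S$ is causal and $S\ll\pi$. By (\ref{bound}), all $V_i,W_i$ are $S$-integrable, and by (\ref{causal}), $E_SW_i=E_SV_{i-1}$. Therefore
\begin{equation}
\begin{split}
E_S\log L_n&=\sum_{i=0}^n(E_SV_i-E_SV_{i-1})\\
&=sE_Sd-V_{-1}.
\end{split} \label{tele}
\end{equation}
For $S=P$ the left side is $\I(P)-\KL(P\|Q)$, because $dP/d\pi=L_n\,dP/dQ$. For $S=Q$ it is $\KL(Q\|\pi)$, which equals $\I(Q)+\KL(\nu_Q\|\nu)$ by (E2). These are the two equalities in (\ref{identity}). $\bullet$

Together with Theorem~\ref{exist}, the next result is the corrected form of \cite[Theorem 4.2]{csk}.

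\begin{theorem}\label{main}
Under Assumption~\ref{ass}, the following hold in both (CA) and (FA).
\begin{enumerate}
\item Let $s\le0$ and let $P^*$ minimize $J_s$ on $\cC$. Form $V_i,W_i$ from its output law $\nu^*$. Then $J_s(P^*)=-V_{-1}$, and for $\mu$-almost all $x^n$ the kernel of $P^*$ is the causal product
\begin{equation}
{\overrightarrow q}^*(dy^n;x^n)=\Big(\prod_{i=0}^ne^{V_i-W_i}\Big)\nu^*(dy^n). \label{kernel}
\end{equation}
In (CA) this reads
\[
{\overrightarrow q}^*(dy^n;x^n)=\otimes_{i=0}^n\frac{e^{V_i}\,\nu_i^*(dy_i;y^{i-1})}{\int e^{V_i}\,d\nu_i^*}.
\]
\item Let $s$ be a Lagrange multiplier at $D$, and let $P^*$ attain (\ref{R}). Then $P^*$ minimizes $J_s$, so it is given by (\ref{kernel}), and
\begin{equation}
\RD(D)=sD-V_{-1}/N. \label{value}
\end{equation}
If $\RD(D)>0$, then $s<0$ and $E_{P^*}d=ND$.
\item A Lagrange multiplier exists at every $D>D_{\min}$.
\end{enumerate}
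\end{theorem}

\pf 1) With $Q=Q^{\nu^*}$, minimality and (\ref{identity}) give
\[
0\ge J_s(P^*)-J_s(Q)=\KL(P^*\|Q)+\KL(\nu_Q\|\nu^*).
\]
Hence $P^*=Q$, which is (\ref{kernel}), and $J_s(P^*)=-V_{-1}$.

2) Every $P$ that is feasible in (\ref{R}) satisfies
\begin{equation}
J_s(P)+sND=\I(P)+s(ND-E_Pd)\le\I(P). \label{weak}
\end{equation}
For $P=P^*$ the right side is $N\RD(D)$, and by (\ref{mult}) the left side is at least that. So $P^*$ minimizes $J_s$ and $s(ND-E_{P^*}d)=0$. Now (\ref{value}) follows from 1). If $s=0$, then (\ref{mult}) gives $\RD(D)=0$, since product laws are causal. A positive rate thus forces $s<0$, and then $E_{P^*}d=ND$.

3) The set $\cC$ is convex, and $\I$ is convex by (E1). So $\RD$ is convex and non-increasing, and it has a supporting line of slope $s\le0$ at $D>D_{\min}$. For every $P\in\cC$,
\[
\I(P)\ge N\RD(E_Pd/N)\ge N\RD(D)+s(E_Pd-ND).
\]
This is one inequality in (\ref{mult}), and (\ref{weak}) gives the other. $\bullet$

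At $D=D_{\min}$ there may be no multiplier. For one fair bit with Hamming distortion, the slope at $D=0$ is infinite.

\section{PROPERTIES OF THE OPTIMAL KERNEL}\label{prop}

The proof of the corrected theorem is now complete. This section compares it with the earlier formulas.

\subsection{Dependence on the Splitting}

Let $P^*$ minimize $J_s$, let $\pi=\mu\times\nu^*$, and write $\int\cdot\,d\nu_i^*$ for $E_\pi[\,\cdot\,|\cG_i]$. A \emph{splitting} is a representation $d=\sum_i\rho_i$ in which each $\rho_i$ is $\F_i$-measurable and $|\rho_i|$ is bounded by an integrable function of $x^n$, all $\pi$-almost surely. Given a splitting, put
\[
g_i=s(\rho_0+\cdots+\rho_i)-V_i.
\]
The terms $\rho_j$ with $j<i$ pass through both operations in (\ref{rec}). Hence $g_n=0$ and
\begin{equation}
\begin{split}
g_{i-1}&=-M_i\log\int e^{s\rho_i-g_i}\,d\nu_i^*,\\
u_i&=\frac{e^{s\rho_i-g_i}}{\int e^{s\rho_i-g_i}\,d\nu_i^*}.
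\end{split} \label{g}
\end{equation}
This is the recursion stated in \cite{sck,sccl}.

\begin{proposition}\label{split}
The kernel of $P^*$ is the product of the factors (\ref{oldq}) if and only if each $g_i$, $0\le i\le n$, is $\pi$-a.s.\ equal to a $\cG_i$-measurable function. In that case (\ref{oldR}) holds whenever $s$ is a Lagrange multiplier at $D$. There is always a splitting with this property. It may depend on $s$ and $\nu^*$, and its terms may take negative values.
\end{proposition}

\pf Normalized positive factors are determined by their product, since $L_i=E_\pi[L_n|\F_i]$. By (\ref{g}), $u_i$ equals $e^{s\rho_i}/\int e^{s\rho_i}d\nu_i^*$ exactly when $g_i$ is $\cG_i$-measurable. In that case (\ref{tele}) gives
\[
V_{-1}=sE_{P^*}d-E_{P^*}\log L_n=\sum_{i}E_{P^*}\log\int e^{s\rho_i}d\nu_i^*,
\]
and (\ref{mult}) becomes (\ref{oldR}). For $s<0$, the choice $s\rho_0=V_0$ and $s\rho_i=V_i-V_{i-1}$ for $i\ge1$ is a splitting by (\ref{bound}), and it has $g_0=\cdots=g_n=0$. For $s=0$ any splitting will do. $\bullet$

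\subsection{Counterexamples to the Uncorrected Formula}

In both examples $n=1$, all alphabets are $\{0,1\}$, and $0<D<1/4$. The constraint set is non-empty and $\cC$ is closed, so the hypotheses of \cite{csk} hold. A multiplier exists since $D_{\min}=0$. The rate is positive, because it is attained and every product law has $Ed\ge1/2>2D$.

\begin{example}
Let $X_0,X_1$ be independent fair bits, $\rho_0=0$ and $\rho_1=\mathbf 1\{x_0\ne y_0\}$. Whatever $s$ and $\nu_i^*$ may be, (\ref{oldq}) makes $Y_0$ independent of $X_0$. Then $Ed=1/2$, so this kernel is not even feasible.
\end{example}

The failure persists for a stationary source and a single letter distortion.

\begin{example}
Let $X_0$ be a fair bit, and let $X_1$ be $X_0$ flipped with probability $p\in(0,1)$, $p\ne1/2$. Let $\rho_i=\mathbf 1\{x_i\ne y_i\}$. Suppose that a law attaining (\ref{R}) satisfies (\ref{oldq}) with a multiplier $s$, necessarily negative. Neither $Y_i$ is constant, as that alone would cost $1/2>2D$.

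The transition matrix $T$ of the source and the matrix $A(x,y)=e^{s\mathbf 1\{x\ne y\}}$ are invertible. By Proposition~\ref{split},
\[
g_0=-\sum_{x_1}T(x_0,x_1)\log\sum_{y_1}A(x_1,y_1)\nu_1^*(y_1;y_0)
\]
does not depend on $y_0$. Inverting $T$ and then $A$ shows that $\nu_1^*$ does not depend on $y_0$. So $Y_0$ and $Y_1$ are independent, and the matrix of their joint law has rank one.

On the other hand, each $q_i^*$ in (\ref{oldq}) is now a matrix indexed by $(x_i,y_i)$, obtained from $A$ by positive row and column scalings. The joint law of $(Y_0,Y_1)$ is therefore the invertible matrix $\frac12(q_0^*)^{\top}Tq_1^*$. This is a contradiction.
\end{example}

\subsection{Unbounded Distortion}

Assumption~\ref{ass} entered Lemma~\ref{key} only through integrability. The kernel formula therefore extends to the general distortion functions considered in \cite{sccl}, with no differentiability hypothesis.

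\begin{proposition}\label{unbounded}
In (CA), let $d$ be measurable with values in $[0,\infty]$, let $s<0$, and suppose $\inf_{\cC}J_s<\infty$. Then Lemma~\ref{key} and part 1) of Theorem~\ref{main} hold, with the factor $u_i$ read as $1$ where $W_i=-\infty$.
\end{proposition}

\pf The recursion makes sense in $[-\infty,0]$, and $V_i=-\infty$ $\pi$-a.s.\ on $\{W_i=-\infty\}$. The law $Q$ is causal as before. It suffices to show that all $V_i,W_i$ are integrable under $P$ and $Q$. Indeed, then $L_n>0$ $P$-a.s., so $P\ll Q$ and the rest of the proof is unchanged. Under either law, (\ref{causal}) shows that $W_i$ is integrable exactly when $V_{i-1}$ is.

Under $P$ argue backward from the integrable $V_n$. If $V_i$ is integrable, then so is $W_i$, because $-W_i\le-V_i+\log^+u_i$ and, by (E3) and truncation, $E_P\log^+u_i\le\I(P)+\log2$. In particular $V_{-1}$ is finite.

Under $Q$ argue forward from $V_{-1}$. If $W_i$ is integrable, then so is $V_i$, because $-V_i\le-W_i+\log^-u_i$ and $E_Q\log^-u_i=E_\pi[L_{i-1}u_i\log^-u_i]\le1/e$. $\bullet$

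\section{CONCLUSION AND FUTURE WORK}

\subsection{Conclusion}
Formula (\ref{oldq}) omits the effect of the present reconstruction on later costs. With that effect restored, the form of the optimal kernel and the value of the causal rate distortion function both follow from the telescoping sum (\ref{tele}). Existence, for compact reconstruction alphabets or in (FA), follows from the linearity of the causality constraint.

\subsection{Future Work}
By (\ref{identity}), the map $P\mapsto Q^{\nu_P}$ is a Blahut-type descent step whose decrease is known exactly. Its convergence on abstract alphabets is not studied here.

\begin{thebibliography}{99}

\bibitem{csk} C. D. Charalambous, P. A. Stavrou and C. K. Kourtellaris, ``Causal rate distortion function on abstract alphabets and optimal reconstruction kernel,'' arXiv:1102.3294, 2011.

\bibitem{gp} A. K. Gorbunov and M. S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Problems of Information Transmission}, vol. 9, no. 3, pp. 184--191, 1973.

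\bibitem{sck} P. A. Stavrou, C. D. Charalambous and C. K. Kourtellaris, ``Optimal nonstationary reproduction distribution for nonanticipative RDF on abstract alphabets,'' arXiv:1301.6522, 2013.

\bibitem{sccl} P. A. Stavrou, T. Charalambous, C. D. Charalambous and S. Loyka, ``Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss--Markov processes,'' arXiv:1603.04172, 2016.

\bibitem{hcs} Z. He, C. D. Charalambous and P. A. Stavrou, ``A new finite-horizon dynamic programming analysis of nonanticipative rate-distortion function for Markov sources,'' arXiv:2411.11698, 2024.

\bibitem{ssm} J. Steiner, C. Stewart and F. Mat\v{e}jka, ``Rational inattention dynamics: inertia and delay in decision-making,'' \emph{Econometrica}, vol. 85, no. 2, pp. 521--553, 2017.

\bibitem{tss} T. Tanaka, H. Sandberg and M. Skoglund, ``Transfer-entropy-regularized Markov decision processes,'' arXiv:1708.09096, 2017.

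\bibitem{blahut} R. E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Transactions on Information Theory}, vol. 18, no. 4, pp. 460--473, 1972.

\bibitem{csiszar} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Scientiarum Mathematicarum Hungarica}, vol. 9, pp. 57--71, 1974.

\bibitem{ep} S. Eckstein and G. Pammer, ``Computational methods for adapted optimal transport,'' arXiv:2203.05005, 2022.

\bibitem{ds} N. Dunford and J. T. Schwartz, \emph{Linear Operators, Part I: General Theory}. Interscience, 1958.

\bibitem{pw} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem{lassalle} R. Lassalle, ``Causal transference plans and their Monge--Kantorovich problems,'' arXiv:1303.6925, 2013.

\bibitem{bblz} J. Backhoff Veraguas, M. Beiglb\"ock, Y. Lin and A. Zalashko, ``Causal transport in discrete time and applications,'' arXiv:1606.04062, 2016.

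\bibitem{jm} J. Jacod and J. M\'emin, ``Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e,'' in \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Mathematics 850. Springer, 1981.

\end{thebibliography}

\end{document}
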